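# Trading Moments for Time in Causal Discovery with Bow-Free Confounding and Generic Non-Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much computation it takes to recover a linear structural equation model on $p$ variables when confounding is unobserved and may act nonlinearly. Wang and Drton showed that a bow-free acyclic graph is determined by generic moments up to any fixed order $K\ge 3$. Their algorithm takes exponential time when degrees are unbounded. We show that the order $K$, which plays no role in identifiability, controls the computational cost. Our algorithm recovers every bow-free acyclic graph, for all nonzero edge weights and generic error moments, with $\exp\{O(p^{1/(K-1)}\log^2 p)\}$ operations on population moments. The exponent $1/(K-1)$ is optimal among procedures that use arithmetic and zero tests, under a quantitative hardness hypothesis for decoding random linear codes over large fields. This lower bound holds even for procedures that may fail on a null set of parameters. Finally, if every node has at most $J$ bidirected edges, generic moments up to order $J+3$ give a polynomial-time algorithm whose exponent does not depend on $J$.

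## 1. Introduction

Non-Gaussian data can reveal an exact causal graph even when some common causes are hidden. Methods that leave the confounding unrestricted achieve this by searching through subsets of the variables. We ask how much of that search is necessary. The answer depends on the order of the moments that the method may use.

### 1.1 Linear models with dependent errors

Let $Y=(Y_v:v\in V)$, with $|V|=p$, solve

$$Y=BY+\varepsilon ,$$

where $B=(\beta_{v,u})$ and the errors are centered, with finite moments up to order $K\ge3$. A mixed graph $G$ describes the model. It has the directed edge $u\to v$ exactly when $\beta_{v,u}\ne0$. Its bidirected edges describe confounding. We assume that

$$\varepsilon_A \text{ and } \varepsilon_{A'} \text{ are independent if } A,A' \text{ are disjoint and no bidirected edge joins them.} \tag{1}$$

This is the connected set Markov property (Richardson, 2003). It restricts neither the number of hidden variables nor the form of their effects.

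We write $\mathrm{pa}(v)$ and $\mathrm{an}(v)$ for the parents and proper ancestors of $v$. Nodes joined by a bidirected edge are *siblings*, and $\mathrm{Sib}(v)$ consists of $v$ and its siblings. The graph is a *bow-free acyclic path diagram* (BAP) if it has no directed cycle and no node is a sibling of one of its parents.

### 1.2 Previous work

With independent non-Gaussian errors, the graph is identifiable (Shimizu et al., 2006) and can be found with polynomially many tests (Shimizu et al., 2011). One line of work allows hidden variables but requires them to act linearly; see Hoyer et al. (2008), Schkoda et al. (2024) and Dai et al. (2026). Another tests the independence of regression residuals over subsets of the observed variables (Tashiro et al., 2014; Maeda and Shimizu, 2020).

Our starting point is Wang and Drton (2020). Their BANG procedure recovers any BAP from generic moments of a fixed order, without assuming linear confounding. It uses estimated errors as instruments to certify candidate parent sets of increasing size. When each node has at most $J$ parents and siblings in total, it performs $O(p^{J+3})$ tests. Mutually confounded parents must be certified together, so in general the search is exponential. The extension of Liu et al. (2021) runs BANG as its first step. For models satisfying (1), Tramontano et al. (2024) decide in polynomial time which coefficients are generically identifiable, but they take the graph as given.

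NP-hardness is known for large-sample learning of Bayesian networks (Chickering et al., 2004) and for invariant causal prediction (Gu et al., 2025). Such reductions construct particular parameter values. They do not by themselves constrain a procedure that, like BANG, may fail on a null set.

### 1.3 Contribution

We prove three results.

1. For fixed $K\ge3$ and generic error moments, every BAP can be recovered with $\exp\{O(p^{1/(K-1)}\log^2p)\}$ operations (Theorem 7). To our knowledge, this is the first subexponential guarantee under general confounding with no bound on degrees.
2. With at most $J$ siblings per node and generic moments up to order $J+3$, recovery takes $O(p^7)$ operations and $O(p^4)$ evaluations of bivariate cumulants (Theorem 8). The number of parents is unrestricted, and $J=p-1$ covers all BAPs.
3. Under a decoding hypothesis, every generically correct procedure that uses arithmetic and zero tests on moments up to a fixed order $K$ needs $\exp\{p^{1/(K-1)-o(1)}\}$ operations (Corollary 13). The reduction behind this bound is unconditional (Theorem 12).

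We retain the certificate of Wang and Drton. What is new in the algorithms is the construction of a short list of sets to submit to it.

### 1.4 Preliminaries

Treat the $\varepsilon_v$ as indeterminates, and let $L$ be the space of linear forms in them. The $Y_v$ are a second basis of $L$, and all computations take place in that basis. For $x\in L$, let $x_u$ be its coefficient on $\varepsilon_u$.

We encode the cumulants of orders $2,\dots,K$ as a linear functional $\kappa$ on polynomials, with

$$\kappa(x^{(1)}\cdots x^{(j)})=\mathrm{cum}(x^{(1)},\dots,x^{(j)}),\qquad x^{(1)},\dots,x^{(j)}\in L .$$

For fixed $K$, moments and cumulants determine each other at polynomial cost. A monomial in $\varepsilon$ is *connected* if its variables induce a connected subgraph of the bidirected part of $G$. Let $\mathcal T(G)$ be the vector space of functionals that vanish on all disconnected monomials.

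**Lemma 1.** *The cumulants of centered error distributions satisfying (1) lie in $\mathcal T(G)$ and fill a set with nonempty interior in $\mathcal T(G)$.*

Given $B$, a statement holds for *generic* $\kappa$ if it holds outside a proper algebraic subset of $\mathcal T(G)$. That subset may depend on $B$. This is the notion of generic error moments in Wang and Drton (2020), expressed through cumulants as in Tramontano et al. (2024). The proofs of all lemmas are in the appendix.

## 2. Certifying candidate parents

### 2.1 Setup

A form *touches* $v$ if it has a nonzero coefficient on $\varepsilon_w$ for some $w\in\mathrm{Sib}(v)$. If $f$ is a nonempty product of forms that do not touch $v$, then $\kappa(f\varepsilon_v)=0$. The next lemma provides the converses that we need.

**Lemma 2.** *Let $x\in L$ have $x_u\ne0$, let $a\in\mathbb R^V$ be supported on $\mathrm{Sib}(u)$, and let $1\le j\le K-1$. There is a $\kappa'\in\mathcal T(G)$, vanishing in all degrees other than $j+1$, such that $\kappa'(fx)=f(a)$ for every homogeneous polynomial $f$ of degree $j$.*

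Let $\Pi=(I-B)^{-1}$. For $N\subseteq V\setminus\{v\}$, define

$$x^{v,N}=Y_v-\Pi_{v,N}\,\Pi_{N,N}^{-1}\,Y_N .$$

This is the only form $Y_v-bY_N$ whose coefficients on $\varepsilon_N$ vanish. Its vector $b$ contains the marginal direct effects of Wang and Drton. Expanding $\Pi_{N,N}^{-1}$ as a finite Neumann series shows that $b$ is supported on $\mathrm{an}(v)$. Hence $x^{v,N}$ equals $\varepsilon_v$ plus a combination of errors of ancestors of $v$.

A family of residuals $\gamma=(\gamma_v)_{v\in V}$ is *admissible* if each $\gamma_v$ equals some $x^{v,N}$. There are finitely many admissible families, and they do not depend on $\kappa$. A node $v$ is *exact* if $\gamma_v=\varepsilon_v$.

### 2.2 The certificate

Fix $\gamma$, $v$ and $N\subseteq V\setminus\{v\}$. If the matrix $(\kappa(\gamma_cY_d))_{c,d\in N}$ is invertible, let $x=Y_v-bY_N$ be the unique solution of

$$\kappa(\gamma_c\,x)=0\qquad\text{for all }c\in N. \tag{2}$$

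We say that $N$ is *certified for $v$* if the matrix is invertible and $\kappa(\gamma_c^2\,x)=0$ for all $c\in N$. The empty set is certified, with $x=Y_v$.

**Lemma 3.** *For every $B$ and generic $\kappa$, the following hold for all admissible $\gamma$, all $v$ and all $N\subseteq V\setminus\{v\}$.*

*(i) If $N$ is certified for $v$, then $x=x^{v,N}$, and no $\gamma_c$ with $c\in N$ touches $v$.*

*(ii) If $\mathrm{pa}(v)\subseteq N$ and no $\gamma_c$ with $c\in N$ touches $v$, then $N$ is certified for $v$ and $x=\varepsilon_v$.*

Thus we need not guess the parent set itself. Call a list of subsets of $V$ *adequate for $\gamma$* if, for each $v$ whose parents are all exact, it contains a set $N$ satisfying the hypotheses of (ii). In a BAP, $N=\mathrm{pa}(v)$ is such a set, so the list of all subsets is adequate.

## 3. Listing candidate parent sets

### 3.1 Moments of high order

We begin with the simpler case in which $K$ exceeds the number of siblings by at least three. A single exact error $\varepsilon_c$ then gives more equations $\kappa(\varepsilon_c^jx)=0$ than there are errors that depend on it. Linear algebra finds all the forms $x$ that do not involve those errors.

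**Lemma 4.** *Let $G$ be a BAP with at most $J\le p-1$ siblings per node, and let $K=J+3$. For every $B$, generic $\kappa$ and every admissible $\gamma$, an adequate list of at most $p$ sets can be computed from the values $\kappa(\gamma_c^jY_u)$ with $O(p^6)$ operations.*

### 3.2 Moments of fixed order

Now fix $K$. One residual gives too few equations, so we use products of several. Let $s$ be the least integer with

$$\binom{s}{K-1}>K(p+s). \tag{3}$$

Then $s=O(p^{1/(K-1)})$. For an $s$-subset $F\subseteq V$, define a linear map on $L$ by

$$\Phi_F(x)=\big(\kappa(\gamma^Ix)\big)_{I\subseteq F,\ |I|=K-1},\qquad \gamma^I=\prod_{c\in I}\gamma_c .$$

If $F$ consists of exact parents of $v$, then $\varepsilon_v\in\ker\Phi_F$. We would like the kernel not to involve $\varepsilon_v$ at all when every residual in $F$ touches $v$. This can fail, because many inexact residuals may touch $v$ through one shared error term. Moreover, we do not know which residuals are exact. However, such a failure leaves a detectable trace in the image of $\Phi_F$.

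Call $F$ *degenerate* if the complex span of the image of $\Phi_F$ contains the vector $(\prod_{c\in I}a_c)_I$ for some $a\in(\mathbb C\setminus\{0\})^F$. Put

$$W(F)=\begin{cases}\{0\}&\text{if $F$ is degenerate},\\ \ker\Phi_F&\text{otherwise.}\end{cases}$$

**Lemma 5.** *For every $B$ and generic $\kappa$, the following hold for all admissible $\gamma$, all $s$-subsets $F$ and all $v$.*

*(i) If every node of $F$ is exact, then $F$ is not degenerate.*

*(ii) If $\gamma_c$ touches $v$ for every $c\in F$, then $x_v=0$ for all $x\in W(F)$.*

Lemma 5 says nothing about sets that mix the two kinds of nodes. The next result shows that no such information is needed. Its proof adapts the protocol of Yannakakis (1991) for separating a clique from an independent set.

**Lemma 6.** *Let $s\le p$, and let an arbitrary subspace $W(F)\subseteq L$ be given for each $s$-subset $F$ of $V$. With $p^{O(s\log p)}$ operations, one can compute a list of subsets of $V$ with the following property. Let $C,O\subseteq V$ be disjoint. Suppose there are $x\in L$ and a linear functional $\varphi$ such that*

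$$\varphi(x)\ne0,\qquad x\in W(F)\ \text{ for all }F\subseteq C,\qquad \varphi(W(F))=0\ \text{ for all }F\subseteq O. \tag{4}$$

*Then the list contains a set $N$ with $C\subseteq N\subseteq V\setminus O$.*

## 4. Graph estimation algorithm

The algorithm alternates between listing candidate sets and updating residuals. It does not require a causal ordering.

> **Algorithm 1.**
>
> 1. Set $\gamma_v=Y_v$ for all $v$.
> 2. Repeat the following round $p$ times.
>    - Compute a list $\mathcal N$ that is adequate for $\gamma$.
>    - For each $v$, let $N_v$ be the union of the sets in $\mathcal N$ that exclude $v$ and are certified for $v$.
>    - Simultaneously for all $v$: if $N_v$ is certified for $v$, replace $\gamma_v$ by the corresponding solution of (2).
> 3. Write $\gamma=(I-D)Y$. Return $D$, the edges $u\to v$ with $D_{v,u}\ne0$, and the edges $u\leftrightarrow v$ with $u\ne v$ and $\kappa(\gamma_u\gamma_v)\ne0$.

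### 4.1 Graph identification

An *operation* is an addition, subtraction, multiplication, division or test for zero. Rational constants are allowed.

We use the following result of Giusti and Heintz (1993). For given $m$ and $d\ge r$, there is a procedure with $m^{O(1)}d^{O(r)}$ operations that decides whether $m$ polynomials of degree at most $d$ in $r$ variables have a common complex zero. The procedure is nonuniform: it uses constants that depend only on $m,d,r$ and can be chosen at random.

**Theorem 7.** *Fix $K\ge3$. Let $Y$ follow a linear model whose graph $G$ is a BAP and whose errors satisfy (1). For every $B$ with nonzero weights on the directed edges of $G$, and for generic $\kappa$, Algorithm 1 with the lists of Section 3.2 returns $G$ and $B$ from the population moments up to order $K$. It uses*

$$\exp\{O(p^{1/(K-1)}\log^2p)\}$$

*operations, where the implied constant depends only on $K$.*

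**Proof.** *The lists are adequate.* If $s>p$, list all subsets. Otherwise apply Lemma 6 to the subspaces $W(F)$. Suppose $\gamma$ is admissible and the parents of $v$ are exact. Take

$$C=\mathrm{pa}(v),\qquad O=\{c:\gamma_c\text{ touches }v\},\qquad x=\varepsilon_v,\qquad \varphi(y)=y_v .$$

The sets $C$ and $O$ are disjoint because $G$ is bow-free. For $F\subseteq C$, Lemma 5(i) gives $W(F)=\ker\Phi_F$, which contains $\varepsilon_v$. For $F\subseteq O$, Lemma 5(ii) gives $\varphi(W(F))=0$. So (4) holds, and the list is adequate.

*Adequate lists give the right answer.* The initial residuals are admissible, and Lemma 3(i) shows that every update preserves admissibility. Suppose the parents of $v$ are exact at the start of a round. By adequacy and Lemma 3(ii), some listed and certified set contains $\mathrm{pa}(v)$. By Lemma 3(i), no certified set contains a node whose residual touches $v$. The union $N_v$ therefore satisfies the hypotheses of Lemma 3(ii), and $v$ is exact at the end of the round.

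By induction, the first $t$ nodes of any topological ordering are exact after round $t$. Hence $D=B$ at the end. For generic $\kappa$, two distinct errors are correlated exactly when their nodes are siblings, so the bidirected edges are also correct.

*Cost.* Let $f=(f_I)$ range over a basis of the annihilator of the image of $\Phi_F$. The set $F$ is degenerate exactly when the equations

$$\sum_I f_I\prod_{c\in I}a_c=0,\qquad y\prod_{c\in F}a_c=1$$

have a complex solution $(a,y)$. These are at most $2^s+1$ equations of degree at most $s+1$ in $s+1$ unknowns, so the test costs $s^{O(s)}$ operations. All the $W(F)$ together cost $p^{O(s)}$. The list costs $p^{O(s\log p)}$, and each certificate has polynomial cost. There are $p$ rounds, and $s=O(p^{1/(K-1)})$. ∎

**Theorem 8.** *Let $Y$ follow a linear model whose graph $G$ is a BAP with at most $J\le p-1$ siblings per node, and whose errors satisfy (1). Let $K=J+3$. For every $B$ with nonzero weights on the directed edges of $G$, and for generic $\kappa$, Algorithm 1 with the lists of Lemma 4 returns $G$ and $B$. It uses $O(p^7)$ operations and $O(p^4)$ population cumulants of the form $\kappa(\gamma_c^jY_u)$. The implied constants are absolute.*

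**Proof.** Correctness follows from Lemma 4 and the second part of the preceding proof. Each round uses at most $Kp^2=O(p^3)$ cumulants, and those with $j\le2$ determine all certificates by linearity. A round checks $O(p^2)$ certificates, each at cost $O(p^3)$, so the bound is set by the cost of the list. ∎

### 4.2 Practical concerns

Theorem 8 does not require the full cumulant tensor. The value $\kappa(\gamma_c^jY_u)$ is the coefficient of $t^j/j!$ in the formal series $\mathbb E[Y_ue^{t\gamma_c}]/\mathbb E[e^{t\gamma_c}]$. Its sample version therefore costs $O(np+p^2)$ operations for $n$ observations.

**Corollary 9.** *In the setting of Theorem 7 or 8, suppose that moments of order $2K$ are finite. Run the algorithm on the sample cumulants of $n$ independent observations, declaring a tested quantity zero when its absolute value is at most $n^{-1/4}$. For a fixed model, the output graph equals $G$ with probability tending to one.*

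**Proof.** The population run tests finitely many rational functions of the cumulants, each defined near the true value. Their sample versions have errors of order $O_P(n^{-1/2})$. With probability tending to one, every test has its population outcome. ∎

Lemma 3 does not use bow-freeness. If the true graph is acyclic but has bows, then for generic $\kappa$ the residuals remain admissible. Every directed edge returned then points from a true ancestor to its descendant, as Wang and Drton also show for BANG.

## 5. A lower bound for generic parameters

Fix $K\ge3$. An *algebraic procedure* on $p$ nodes is a computation tree whose inputs are the cumulants of $Y$ up to order $K$. It uses the operations of Section 4.1 and has a graph at each leaf. Its *cost* is its depth. It is *generically correct* if, for each BAP $G$ on $p$ nodes, it returns $G$ for Lebesgue-almost every realizable pair $(B,\kappa)$.

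The moment version of BANG is an algebraic procedure. So is the algorithm of Theorem 7, which is generically correct by Fubini's theorem.

### 5.1 The decoding problem

In this section, $n$ denotes a dimension. Let $q$ be a prime, and let $\sigma,a_1,\dots,a_m$ be independent and uniform in $\mathbb F_q^n$. The task is to distinguish the pairs

$$(a_i,y_i),\qquad y_i=a_i\cdot\sigma+\xi_i,\qquad i=1,\dots,m, \tag{5}$$

from independent uniform pairs. Independently for each $i$, the noise $\xi_i$ is zero with probability $1-\nu$ and is uniform otherwise.

A *distinguisher* is an arithmetic circuit, possibly with extra uniform inputs, that accepts when its output is zero. Its *advantage* is the difference between its acceptance probabilities in the two cases.

This problem is known as learning parity with noise over large fields (Ishai et al., 2009; Jain et al., 2021). At rate $\nu=k/n$, the best known attacks guess about $n$ noiseless equations and take time exponential in $k$; see Kim and Lee (2024).

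**Decoding hypothesis.** *Let $0<\eta<\delta<1$ and let $m(n)$ be polynomially bounded. For all large $n$, no distinguisher of size at most $\exp(n^\eta)$ has advantage at least $\exp(-n^\eta)$ at rate $\nu=n^{\delta-1}$ over all sufficiently large prime fields.*

The hypothesis says that the exponent of the known attacks is optimal. This is more than the usual subexponential security assumption asserts. It counts field operations uniformly over fields, as in Applebaum et al. (2015).

### 5.2 A family of hard graphs

Take the nodes $0$, $c$ and $c'$ for $c\in[n]=\{1,\dots,n\}$. For $C\subseteq[n]$, let $G_C$ have the directed edges

$$c'\to c\quad(c\in[n]),\qquad c\to0\quad(c\in C),$$

and a bidirected edge between every other pair. These graphs are BAPs with a common causal ordering.

Let $1/\lambda_c$ be the weight of $c'\to c$, so that $Y_{c'}=\varepsilon_{c'}=\lambda_c(Y_c-\varepsilon_c)$. We use the basis $\varepsilon_1,\dots,\varepsilon_n,Y_0,\dots,Y_n$ of $L$. For a multiset $I$ over $[n]$ and $d\ge0$ with $2\le|I|+d\le K$, define

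$$P_{I,d}(t)=\kappa\Big(\varepsilon^I\big(t_0Y_0+\dots+t_nY_n\big)^d\Big).$$

The coefficients of these homogeneous polynomials are linear coordinates for $\kappa$. Write $c^j$ for the multiset with $j$ copies of $c$, and $\mathbf 1_c$ for the unit vector in the direction $t_c$. Let $z=(1,-\beta_{0,1},\dots,-\beta_{0,n})$, which is supported on $\{0\}\cup C$.

**Lemma 10.** *A functional $\kappa$ lies in $\mathcal T(G_C)$ if and only if the following hold for all $j,d\ge1$ in the allowed range of degrees.*

*(a) $P_{c^j,d}(\mathbf 1_c)=P_{c^{j+d},0}$ for all $c\in[n]$.*

*(b) $P_{I,d}(z)=0$ whenever $I$ is supported in $C$ and has at least two distinct elements.*

*(c) $P_{c^j,d}(\alpha\mathbf 1_c+\tau z)=\alpha^dP_{c^{j+d},0}$ for all $c\in C$ and all scalars $\alpha,\tau$.*

Let $\Theta$ be the linear space of all $\theta=(\lambda,P)$ satisfying (a). It parametrizes the model of $G_\emptyset$, and the cumulants of $Y$ are polynomials in $\theta$.

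**Lemma 11.** *Suppose a generically correct procedure on $2n+1$ nodes has cost $T$. Then there is a nonzero polynomial $H$ on $\Theta$, with rational coefficients and a division-free circuit of size $O(T)+n^{O(1)}$, that has the following property. If $C\ne\emptyset$ and $\theta$ satisfies (b) and (c) for some $z$ supported on $\{0\}\cup C$ with $z_0=1$, then $H(\theta)=0$.*

The polynomial $H$ vanishes at every such point, including the exceptional points at which the procedure may fail. Our reduction therefore need not produce generic members of the model of $G_C$.

### 5.3 The reduction

**Theorem 12.** *Fix $K\ge3$, and suppose a generically correct algebraic procedure on $2n+1$ or $2n+2$ nodes has cost $T$. There is a distinguisher of size $O(T)+n^{O(1)}$, using $m=O(n^{K-1})$ pairs, with the following property. For $1\le k\le n/2$ and all sufficiently large primes $q$, its advantage at rate $\nu=k/n$ is at least*

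$$\tfrac14\exp\big(-2\cdot9^{K-1}k^K/n\big).$$

The proof borrows two ideas from cryptography. The secret can be replaced by a noise vector (Applebaum et al., 2009), and sparse noise is likely to miss a small hidden set of positions (Alekhnovich, 2003).

**Proof.** For $2n+2$ nodes, add an isolated node to each $G_C$ and treat its cumulants as further free coordinates of $\Theta$. Nothing else changes, so we consider $2n+1$ nodes.

*Step 1: linear forms with a hidden sparse root.* Collect the first $n$ pairs into a matrix $A$ with rows $a_i$ and a vector $y^\circ$. From each remaining pair, form

$$\ell_i(t)=(y_i-a_iA^{-1}y^\circ)\,t_0+\sum_{c=1}^n(a_iA^{-1})_c\,t_c .$$

If the pairs are uniform, these are independent uniform linear forms. Under (5), the vector $z=(1,\xi_1,\dots,\xi_n)$ satisfies $\ell_i(z)=\xi_i$.

Rename the forms as $g_c$ for $c\in[n]$, and as $\ell_{I,\mu}$. Here $I$ is a nonempty multiset over $[n]$, and $\mu$ is a monomial in $t$ with $|I|+\deg\mu\le K-1$. This uses $O(n^{K-1})$ forms. Put $\hat g_c=g_c/g_c(\mathbf 1_c)$.

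All divisions in this step involve only the $a_i$. In both cases they fail with probability tending to zero as $q\to\infty$.

*Step 2: a point of $\Theta$.* Choose $\lambda$, the $P_{I,0}$ and the $P_{\emptyset,d}$ uniformly. For $d\ge1$ and $I$ with at least two distinct elements, set

$$P_{I,d}=\sum_{\deg\mu=d-1}\mu\,\ell_{I,\mu}. \tag{6}$$

For $j,d\ge1$, set

$$P_{c^j,d}=P_{c^{j+d},0}\;\hat g_c^{\,d}+\sum_{\deg\mu=d-1}\mu\,\big(\ell_{c^j,\mu}-\ell_{c^j,\mu}(\mathbf 1_c)\,\hat g_c\big). \tag{7}$$

Condition (a) holds, so this defines $\theta\in\Theta$. The distinguisher outputs $H(\theta)$.

*Step 3: uniform pairs.* The sum in (6) is a surjective linear image of uniform forms, so it is uniform among homogeneous polynomials of degree $d$. Likewise, given $g_c$, the sum in (7) is uniform among those that vanish at $\mathbf 1_c$. Different sums use different forms. Hence $\theta$ is uniform on $\Theta$ over $\mathbb F_q$.

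For large $q$, the polynomial $H$ is nonzero modulo $q$. By the Schwartz–Zippel lemma, $H(\theta)=0$ has probability at most $\deg(H)/q$.

*Step 4: noisy equations.* Let $C=\{1\}\cup\{c\in[n]:\xi_c\ne0\}$. Call $g_c$ *relevant* if $c\in C$. Call $\ell_{I,\mu}$ relevant if $I$ is supported in $C$ and $\mu$ involves only the $t_i$ with $i\in\{0\}\cup C$. We claim that $H(\theta)=0$ if all relevant forms vanish at $z$.

First perform Step 2 over $\mathbb R$, with $z$ supported on $\{0\}\cup C$ and $z_0=1$. For $I$ supported in $C$, each term of (6) vanishes at $z$, because either $\mu(z)=0$ or the form is relevant. This gives (b). For $c\in C$ and $t=\alpha\mathbf 1_c+\tau z$, we have $\hat g_c(t)=\alpha$. Each term of the sum in (7) then equals $\mu(t)\,\tau\,\ell_{c^j,\mu}(z)$, which vanishes for the same reason. This gives (c), and Lemma 11 yields $H(\theta)=0$.

To transfer this to $\mathbb F_q$, solve each relevant equation $\ell(z)=0$ for the coefficient of $t_0$. Regard all remaining quantities, including the $z_c$ with $c\in C$, as indeterminates. After clearing powers of the $g_c(\mathbf 1_c)$, the statement $H(\theta)=0$ is a polynomial identity over $\mathbb Q$. There are finitely many sets $C$, so all these identities hold modulo every large prime. This proves the claim.

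*Step 5: the advantage.* By Markov's inequality, $|C|\le2k+1\le3k$ with probability at least $1/2$. On this event, the number of relevant forms is at most

$$|C|+(2|C|+2)^{K-1}\le(9k)^{K-1}.$$

Their noise terms are independent of $C$. Since $\nu\le1/2$, they all vanish with probability at least

$$(1-\nu)^{(9k)^{K-1}}\ge\exp(-2\cdot9^{K-1}k^K/n).$$

The error terms from Steps 1 and 3 tend to zero as $q\to\infty$, and the bound follows. ∎

**Corollary 13.** *Fix $K\ge3$, and let $T_K(p)$ be the least cost of a generically correct algebraic procedure on $p$ nodes. Under the decoding hypothesis,*

$$T_K(p)=\exp\{p^{1/(K-1)+o(1)}\}.$$

**Proof.** Theorem 7 gives the upper bound. Suppose that $T_K(p)\le\exp(p^{\eta_0})$ for infinitely many $p$, where $0<\eta_0<1/(K-1)$. Choose $\delta$ with $\eta_0<\delta<1/(K-1)$. Then $K\delta-1<\delta$, so we can choose $\eta$ with

$$\max(\eta_0,\,K\delta-1)<\eta<\delta .$$

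Apply Theorem 12 with $k=n^\delta$. For infinitely many $n$, it gives a distinguisher of size at most $\exp(n^\eta)$ and advantage at least $\exp(-n^\eta)$. This contradicts the hypothesis. ∎

A weaker assumption already excludes polynomial cost. With $k=n^{1/K}$, a polynomial-cost procedure would give a polynomial-size distinguisher with constant advantage.

The proof only uses the ability to distinguish $G_\emptyset$ from the other $G_C$. The lower bound therefore persists when the causal ordering and all edges not incident to one node are known, and the only question is whether that node has a parent.

## 6. Discussion

For bow-free acyclic graphs with generic errors, third moments already determine the graph. Higher moments serve a different purpose, which is to shorten the search. Under the decoding hypothesis, the optimal algebraic cost is about $\exp(p^{1/2})$ with third moments and $\exp(p^{1/3})$ with fourth moments. Independently of that hypothesis, the cost is polynomial once the order exceeds the largest number of siblings by three.

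The results have three limits. First, the lower bound is conditional and does not cover procedures that use inequalities, such as convex programs. Second, genericity refers to the full model (1). Submodels with linear confounders can satisfy further moment equations and may lie in the exceptional set. Third, we prove pointwise consistency but no sample-size bound, and high moments are difficult to estimate. Determining the joint tradeoff between sample size and computation remains open.

## References

- Alekhnovich, M. (2003). More on average case vs approximation complexity. *FOCS*.
- Applebaum, B., Avron, J., and Brzuska, C. (2015). Arithmetic cryptography. *ITCS*.
- Applebaum, B., Cash, D., Peikert, C., and Sahai, A. (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*.
- Bürgisser, P., Clausen, M., and Shokrollahi, M. A. (1997). *Algebraic Complexity Theory*. Springer.
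- Chickering, D. M., Heckerman, D., and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *JMLR* 5.
- Dai, H., Albrecht, I., Spirtes, P., and Zhang, K. (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. arXiv:2603.04780.
- Giusti, M. and Heintz, J. (1993). La détermination des points isolés et de la dimension d'une variété algébrique peut se faire en temps polynomial. In *Computational Algebraic Geometry and Commutative Algebra*. Cambridge University Press.
- Gu, Y., Fang, C., Xu, Y., Guo, Z., and Fan, J. (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.
- Hoyer, P. O., Shimizu, S., Kerminen, A. J., and Palviainen, M. (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning* 49.
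- Ishai, Y., Prabhakaran, M., and Sahai, A. (2009). Secure arithmetic computation with no honest majority. *TCC*.
- Jain, A., Lin, H., and Sahai, A. (2021). Indistinguishability obfuscation from well-founded assumptions. *STOC*.
- Kim, J. and Lee, C. (2024). Reduce and Prange: Revisiting Prange's information set decoding for LPN and RSD. IACR ePrint 2024/276.
- Liu, Y., Robeva, E., and Wang, H. (2021). Learning linear non-Gaussian graphical models with multidirected edges. *Journal of Causal Inference* 9.
- Maeda, T. N. and Shimizu, S. (2020). RCD: Repetitive causal discovery of linear non-Gaussian acyclic models with latent confounders. *AISTATS*.
- Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics* 30.
- Schkoda, D., Robeva, E., and Drton, M. (2024). Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907.
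- Shimizu, S., Hoyer, P. O., Hyvärinen, A., and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.
- Shimizu, S., et al. (2011). DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model. *JMLR* 12.
- Tashiro, T., Shimizu, S., Hyvärinen, A., and Washio, T. (2014). ParceLiNGAM: A causal ordering method robust against latent confounders. *Neural Computation* 26.
- Tramontano, D., Drton, M., and Etesami, J. (2024). Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856.
- Wang, Y. S. and Drton, M. (2020). Causal discovery with unobserved confounding and non-Gaussian data. arXiv:2007.11131. Published in *JMLR* 24 (2023).
- Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43.

## Appendix A. Proofs from Sections 1 and 2

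### A.1 Proof of Lemma 1

A joint cumulant vanishes when its arguments split into two independent groups. This gives the containment.

Let $\varepsilon^\alpha$ be a connected monomial with support $S$ and degree between $2$ and $K$. Let $\phi$ be the standard normal density and $\mathrm{He}_j$ the Hermite polynomials. These polynomials are linearly independent on $[-1,1]$. So for each $u\in S$ there is a bounded function $g_u$ with

$$\int g_u\,\mathrm{He}_j\,\phi=\mathbb 1\{j=\alpha_u\},\qquad 0\le j\le K .$$

For small $|\tau|$, the function

$$\prod_{u\in V}\phi(e_u)\,\Big(1+\tau\prod_{u\in S}g_u(e_u)\Big)$$

is a density. It satisfies (1). Indeed, if $S\not\subseteq A\cup A'$, the margin on $A\cup A'$ is standard normal. Otherwise the connected set $S$ lies within $A$ or within $A'$, and the margin factorizes.

Up to degree $K$, the cumulant generating function is $|t|^2/2+\tau t^\alpha/\alpha!+O(\tau^2)$, with no linear terms. Now add independent vectors of this kind, one for each $\alpha$, with parameters $\tau_\alpha$. The sum is centered and satisfies (1). The map from $(\tau_\alpha)$ to its cumulants has identity Jacobian at zero, so its image contains an open set. ∎

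### A.2 Proof of Lemma 2

For a polynomial $g$, let $g^\circ$ be obtained by setting the variables outside $\mathrm{Sib}(u)$ to zero. Let $\rho(g)$ be the sum of the terms of $g^\circ$ that are divisible by $\varepsilon_u$. Every monomial retained by $\rho$ is connected.

The form $x^\circ$ has degree one in $\varepsilon_u$. If $f^\circ\ne0$, then $f^\circ x^\circ$ has positive degree in $\varepsilon_u$, and so $\rho(fx)\ne0$. Thus $\rho(fx)=0$ implies $f(a)=f^\circ(a)=0$.

It follows that some linear functional $\psi$ on homogeneous polynomials of degree $j+1$ satisfies $\psi(\rho(fx))=f(a)$ for all $f$ of degree $j$. Take $\kappa'=\psi\circ\rho$ in degree $j+1$, and zero in the other degrees. ∎

### A.3 Proof of Lemma 3

There are finitely many triples $(\gamma,v,N)$, so it suffices to treat one. Write $\gamma=M\varepsilon$, and let $\Omega$ be the error covariance. The matrix of the system (2) is $M_{N,V}\,\Omega\,\Pi_{N,V}^T$.

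For diagonal $\Omega$, expand its determinant by the Cauchy–Binet formula. The coefficient of $\prod_{c\in N}\Omega_{c,c}$ is $\det M_{N,N}\det\Pi_{N,N}$. This equals one, since both matrices are unitriangular in a topological ordering. The system is therefore generically invertible.

Under the hypotheses of (ii), $\varepsilon_v$ has the form $Y_v-bY_N$ and satisfies $\kappa(\gamma_c\varepsilon_v)=\kappa(\gamma_c^2\varepsilon_v)=0$ for all $c\in N$. This proves (ii).

For (i), note that $x$ is a rational function of $\Omega$ alone. Each $\kappa(\gamma_c^2x)$ is thus a rational function on $\mathcal T(G)$. Exclude the zero sets of those that are not identically zero. If $N$ is certified at a remaining point, then all these functions vanish identically. In particular, they vanish at the given $\Omega$, and hence the given $x$, for every choice of third cumulants.

Let $x_u\ne0$. Lemma 2 with $j=2$ gives $\gamma_c(a)^2=0$ for all $c\in N$ and all $a$ supported on $\mathrm{Sib}(u)$. So no such $\gamma_c$ touches $u$. Since $\gamma_c$ does touch $c$, we have $x_c=0$ for all $c\in N$, which means that $x=x^{v,N}$. Then $x_v=1$, and taking $u=v$ completes the proof. ∎

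## Appendix B. Proofs from Section 3

We use a standard fact. If $\Phi$ has maximal rank in a linear space of linear maps, then every $\Phi'$ in that space satisfies

$$\Phi'(\ker\Phi)\subseteq\operatorname{im}\Phi. \tag{8}$$

To see this, let $\Phi y_1,\dots,\Phi y_r$ be a basis of the image, and suppose that $\Phi x=0$ but $\Phi'x\notin\operatorname{im}\Phi$. For small $t\ne0$, the vectors $(\Phi+t\Phi')y_i$ and $t^{-1}(\Phi+t\Phi')x=\Phi'x$ are linearly independent. This contradicts maximality.

For fixed admissible $\gamma$, the maps below depend linearly on $\kappa\in\mathcal T(G)$. There are finitely many of them, so they all have maximal rank for generic $\kappa$.

### B.1 Proof of Lemma 4

Let $\Psi_c(x)=(\kappa(\gamma_c^jx))_{j=1}^{K-1}$ and $W_c=\ker\Psi_c$. Let $U$ be the set of nodes $c$ for which $\Psi_c$ is not surjective. If $c$ is exact, then $\Psi_c(\varepsilon_u)=0$ for $u\notin\mathrm{Sib}(c)$. The rank is then at most $J+1<K-1$, so $U$ contains all exact nodes.

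We claim that, for $c\in U$,

$$W_c=\operatorname{span}\{\varepsilon_u:\gamma_c\text{ does not touch }u\}. \tag{9}$$

The right side is contained in the left. Conversely, suppose that $x\in W_c$ has $x_u\ne0$ and that $\gamma_c$ touches $u$. Choose $a$ supported on $\mathrm{Sib}(u)$ with $\gamma_c(a)=1$. For each $j$, Lemma 2 and (8) put the $j$th unit vector in the image of $\Psi_c$. Then $\Psi_c$ is surjective, a contradiction.

Let $N(u)=\{c\in U:\gamma_c\text{ does not touch }u\}$. These at most $p$ sets form an adequate list, because exact parents of $u$ lie in $U$ and, by bow-freeness, do not touch $u$. By (9), for $N\subseteq A\subseteq U$,

$$\bigcap_{c\in N}W_c\not\subseteq\sum_{c\in A\setminus N}W_c\quad\Longleftrightarrow\quad N=N(u)\cap A\ \text{ for some }u .$$

Grow $A$ one node at a time. At each step, try both extensions of every retained set, and keep those that pass this test. At most $p$ sets are retained at any time. This takes at most $2p^2$ tests, each costing $O(p^4)$ operations by Gaussian elimination. ∎

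### B.2 Proof of Lemma 5

(i) Work over $\mathbb C$. Let $\mathcal X$ be the constructible set of triples $(\kappa,x,a)$ in which $a$ has no zero entry and

$$\kappa(\varepsilon^Ix)=\prod_{c\in I}a_c\qquad\text{for all }I\subseteq F\text{ with }|I|=K-1 .$$

Fix $(x,a)$ for which this linear system in $\kappa$ is solvable. Each right side is nonzero, so each equation involves some coordinate of $\kappa$. Each coordinate occurs in at most $K$ equations, because a monomial of degree $K$ has at most $K$ monomial divisors of degree $K-1$.

Repeatedly select an equation and a coordinate that occurs in it, and then discard all equations containing that coordinate. The selected equations form a triangular system. By (3), the rank is at least $\binom{s}{K-1}/K>p+s$.

The pair $(x,a)$ ranges over a space of dimension $p+s$, so $\dim\mathcal X<\dim\mathcal T(G)$. The functionals for which $F$ is degenerate therefore lie in a complex hypersurface. Its real points form a proper algebraic subset of $\mathcal T(G)$.

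(ii) Suppose that some $x\in\ker\Phi_F$ has $x_v\ne0$. Every $\gamma_c$ with $c\in F$ touches $v$, so there is an $a$ supported on $\mathrm{Sib}(v)$ with $\gamma_c(a)\ne0$ for all $c\in F$. By Lemma 2 with $j=K-1$, and by (8),

$$\Big(\prod_{c\in I}\gamma_c(a)\Big)_I\in\operatorname{im}\Phi_F .$$

Hence $F$ is degenerate and $W(F)=\{0\}$. If there is no such $x$, the claim is immediate. ∎

### B.3 Proof of Lemma 6

We first describe a short sequence of moves that produces $N$ when $C$ and $O$ are known. The list is obtained by trying all such sequences.

*Stage 1: from subspaces to colors.* Let $d$ be the dimension of the current ambient space. Color an $s$-set $F$ red if $\dim W(F)>d/2$, and blue otherwise.

- If some $F\subseteq C$ is blue, replace the ambient space by $W(F)$, intersect every subspace with $W(F)$, and restrict $\varphi$.
- Otherwise, if some $F\subseteq O$ is red, pass to the quotient by $W(F)$. Replace $x$ and the subspaces by their images. The functional $\varphi$ descends to the quotient.

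Each move preserves (4) and at least halves $d$. The dimension stays positive because $\varphi(x)\ne0$. We recolor after each move. After at most $\log_2p$ moves, all $s$-subsets of $C$ are red and all $s$-subsets of $O$ are blue.

*Stage 2: from colors to a separating set.* We maintain a set $U$ of undecided nodes, an integer $t\le s$, and a coloring of the $t$-subsets of $U$. The invariant is that those within $C$ are red and those within $O$ are blue. Initially $U=V$, $t=s$ and $N=\emptyset$.

If $t=1$, add the red nodes to $N$ and stop. If $|U|\le2s$, add $C\cap U$ to $N$ and stop. Otherwise, for each $(t-1)$-subset $E$ of $U$, split $U\setminus E$ into $E_{\rm red}$ and $E_{\rm blue}$ according to the color of $E\cup\{u\}$. Give $E$ the color of the larger part, breaking ties in favor of red. That part has at least $|U|/4$ elements.

- If some $E\subseteq C$ is blue, then $E_{\rm blue}$ contains no node of $C$. Remove $E_{\rm blue}$ from $U$.
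- Otherwise, if some $E\subseteq O$ is red, then $E_{\rm red}$ contains no node of $O$. Move $E_{\rm red}$ from $U$ to $N$.
- Otherwise, the coloring of the $(t-1)$-sets satisfies the invariant. Adopt it and decrease $t$ by one.

The first two moves keep $t$ and restrict the old coloring to the new $U$. No node of $C$ is discarded and no node of $O$ enters $N$. So the final set satisfies $C\subseteq N\subseteq V\setminus O$.

*Counting.* Over both stages, $O(\log p)$ moves name a set of at most $s$ nodes. At most $s$ moves decrease $t$, and the last move has at most $2^{2s}$ options. The effect of a move is determined by the set it names and the current state, without reference to $C$, $O$, $x$ or $\varphi$. There are $p^{O(s\log p)}$ sequences of this length, and each can be executed with $p^{O(s)}$ operations. ∎

## Appendix C. Proofs from Section 5

### C.1 Proof of Lemma 10

A set is disconnected in the bidirected part of $G_C$ exactly when it splits into two nonempty parts with a directed edge between every cross pair. The skeleton of the directed part is a forest, so one part is a single node. The disconnected sets are therefore:

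- $\{c,c'\}$ for $c\in[n]$;
- $\{0\}\cup S$ for $S\subseteq C$ with $|S|\ge2$;
- $\{0,c\}$ and $\{0,c,c'\}$ for $c\in C$.

Since $Y_c=\varepsilon_c+\varepsilon_{c'}/\lambda_c$, binomial expansion and induction on $d$ show that (a) is equivalent to $\kappa(\varepsilon_c^j\varepsilon_{c'}^d)=0$ for all $j,d\ge1$. This accounts for the first family.

Since $\varepsilon_0=\sum_{i=0}^nz_iY_i$, condition (b) accounts for the second family.

Given (a), condition (c) says that $\kappa(\varepsilon_c^jY_c^i\varepsilon_0^l)=0$ for all $j,l\ge1$ and $i\ge0$. In each degree, these products span the multiples of $\varepsilon_c\varepsilon_0$ in the polynomial ring generated by $\varepsilon_c,\varepsilon_{c'},\varepsilon_0$. The monomials whose supports are $\{0,c\}$ or $\{0,c,c'\}$ span the same space. This accounts for the third family. ∎

### C.2 Proof of Lemma 11

We use the generic path argument of algebraic complexity (Bürgisser et al., 1997). Take coordinates on $\Theta$ as indeterminates. Compute the cumulants of $Y$ from them with $n^{O(1)}$ operations, and run the procedure on the results. At each test, take the zero branch exactly when the tested rational function is identically zero.

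The map $(B,\kappa)\mapsto\theta$ is a diffeomorphism from the parameter space of $G_\emptyset$ onto the part of $\Theta$ where no $\lambda_c$ vanishes. By Lemma 1, the realizable points have positive measure. Almost all of them follow the path just described. By generic correctness, the path never divides by the zero function and ends at a leaf labeled $G_\emptyset$.

Along this path, store each value as a numerator and a denominator. This takes a constant number of division-free operations per step. Let $H$ be the product of the numerators of all divisors and of all tested functions that are not identically zero. Then $H$ is nonzero and has a circuit of the stated size. At any $\theta$ with $H(\theta)\ne0$, the procedure follows this path and returns $G_\emptyset$.

Now let $C\ne\emptyset$. By Lemma 1 and generic correctness, the procedure returns $G_C$ on a set of parameters $(B,\kappa)$ of $G_C$ with positive measure. On that set, $H(\theta(B,\kappa))=0$. This expression is a rational function of $(B,\kappa)$, so it vanishes identically.

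By Lemma 10, every $\theta\in\Theta$ that satisfies (b) and (c) and has all $\lambda_c\ne0$ equals $\theta(B,\kappa)$ for some $\kappa\in\mathcal T(G_C)$ and some $B$ supported on the edges of $G_C$. Hence $H(\theta)=0$. Conditions (a)–(c) do not involve $\lambda$, so continuity covers the remaining values of $\lambda$. ∎
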